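# Limits of Pivot Selection in Comparison-Based Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ labeled items can be accessed only by asking which of two items is closer to a third one. A comparison-based random forest learns from such data by splitting each cell along the bisector of two of its sample points, the pivots. In this paper, we ask how much can be gained by choosing the pivots well. We assume that the items are drawn from a density bounded above and away from zero on the Euclidean cube $[0,1]^d$, with $d\ge2$ fixed. For every bounded nonconstant target function, we prove that with probability tending to one, all forests of $M\le n$ trees have squared error at least of order $M^{-2}n^{-2/d}$, up to logarithmic factors. The pivots, the stopping rule and the aggregation may be chosen with full knowledge of the target. We then show that the exponent $2/d$ is exact. A single tree, selected by exhaustive search from triplets and labels, attains it for half-spaces and for Lipschitz functions of at most $d-2$ coordinates.

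## 1 Introduction

Consider a learning problem in which coordinates and distances are hidden. The only geometric information comes from **triplet comparisons**, that is, from answers to questions of the form
$$
\|z-x\|\le\|z-y\|\;\;?
$$
The comparison tree (Uhlmann, 1991; Haghiri et al., 2017) organizes data with such questions. It picks two pivots in the current cell, sends every item to the closer pivot, and recurses. Haghiri, Garreau and von Luxburg (2018) combined these trees into a random forest for classification and regression. They proved consistency of a simplified tree whose pivots ignore the labels.

Their experiments suggest that the choice of pivots matters. In Euclidean classification tasks, drawing the pivots from different classes clearly helps. For regression they draw the pivots without using the labels, and CART forests do substantially better on two of four datasets. They leave the design of a supervised construction for regression, and the analysis of supervised splits, to future work. Many rules are conceivable. For example, Lucas et al. (2019) draw several candidate sets of pivots and keep the one with the best Gini score.

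In the present work, we bound what *any* such rule can achieve, under the density assumption of Haghiri et al. (2018). In fixed dimension $d\ge2$, a forest of $n^{o(1)}$ trees cannot approximate any given bounded nonconstant function to squared error below $n^{-2/d-o(1)}$, except with vanishing probability. This applies even to a noiseless linear function and to the indicator of a half-space. Trees with axis-aligned splits can ignore irrelevant coordinates (see Klusowski, 2020, for CART). Comparison trees pay for these coordinates however the pivots are selected.

In Section 2, we define the forests under study. In Section 3, we state the lower bound, show that its exponent is attained, and sketch the proof. Complete proofs are in the supplementary material.

## 2 Comparison-Based Forests with Arbitrary Pivots

Let $X_1,\dots,X_n$ be points of $Q=[0,1]^d$, and write $\Delta(x,y)$ for the hyperplane of points equidistant from $x$ and $y$. We keep the splitting mechanism of Haghiri et al. (2018) and leave all other choices free.

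**Definition 1 (Admissible tree).** An *admissible tree* is a finite binary tree of closed convex cells with root $Q$. At each internal node $v$, two distinct sample points $x,y$ of the cell $K_v$ are chosen as pivots. The *cut* $F_v=K_v\cap\Delta(x,y)$ divides $K_v$ into its two children.

**Definition 2 (Forest predictor).** An *$M$-tree predictor* is a function $g:Q\to\mathbb R$ for which there are $M$ admissible trees such that $g(z)$ depends only on the $M$ leaves reached by $z$.

This class contains the supervised and unsupervised forests of Haghiri et al. (2018), with any leaf size and subsampling ratio. It also contains greedy, pruned, globally optimized and boosted variants, and the forests of Lucas et al. (2019) when restricted to two classes and the Euclidean distance. It does not contain similarity forests (Sathe and Aggarwal, 2017), which use numerical similarities to shift the cut.

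**For the upper bound**, we use the following supervised rule. Given labels $Y_i\in[0,1]$, consider all admissible trees with leaf values in $\{0,1/n,\dots,1\}$. The *penalized tree* $\hat g$ is a candidate that minimizes
$$
\frac1n\sum_{i=1}^n\bigl(Y_i-g(X_i)\bigr)^2+\frac{60\,k\log n}{n},
$$
where $k$ is the number of leaves. Training and prediction require only triplet comparisons and labels. The search is exhaustive, so $\hat g$ is a statistical benchmark rather than a practical algorithm.

**Intuition.** Suppose that we want to halve a slab of thickness $w$ and lateral size $D$ by a cut parallel to its faces. There are about $nwD^{d-1}$ choices for the first pivot. The second must lie within distance $w$ in the normal direction and within $w^2/D$ in each lateral direction, or else the cut tilts out of the slab. The expected number of suitable pairs is therefore about $n^2w^{2d}$, whatever $D$ is, and we run out of them at $w\approx n^{-1/d}$. This is only a heuristic, since a pivot rule can search through exponentially many trees with cells of arbitrary shape.

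## 3 Theoretical Analysis

Existing lower bounds for trees and forests mostly rely on label noise or on a particular construction. Lin and Jeon (2006) bound the variance of forests whose splits ignore the labels. Chetverikov et al. (2026) prove inconsistency of deep adaptive forests with one covariate. O'Reilly (2024) shows that axis-aligned Mondrian trees are suboptimal for ridge functions. Closest in spirit to our result, Tan et al. (2022) bound the risk of honest axis-aligned trees on additive models, even when an oracle chooses the partition. Their bound comes from a trade-off between bias and variance. Ours concerns the approximation error alone, and comes from the scarcity of useful bisectors in a random sample. We know of no earlier bound that covers all pivot rules.

We work under the density assumption of Haghiri et al. (2018).

**Assumption 3.1.** The dimension $d\ge2$ is fixed. The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)\in Q\times[0,1]$, and $X$ has a density $f$ with $0<f_{\min}\le f\le f_{\max}<\infty$ on $Q$.

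We write $m(z)=\mathbb E[Y\mid X=z]$ and $R(g)=\int_Q(g-m)^2f$.

### 3.1 Lower Bound

**Theorem 3.1 (Lower bound for all pivot rules).** *Under Assumption 3.1, suppose that $m$ is not almost everywhere constant. There are constants $c,C,n_1>0$, depending on $d$, $f$ and $m$, with the following property. For all $n\ge n_1$ and $1\le M\le n$, with probability at least $1-C(\log n)^{-4}$, every $M$-tree predictor $g$ satisfies*
$$
R(g)\ \ge\ \frac{c}{M^2\,n^{2/d}\,(\log n)^{10}} .
$$

The theorem holds for each individual target, so no smoothness or sparsity assumption can circumvent it. For instance, a Lipschitz function of one coordinate is estimated at rate $n^{-2/3}$ by a single tree that splits along that coordinate. A comparison-based forest needs at least of order $n^{1/3-1/d}(\log n)^{-5}$ trees to do as well. This is polynomially many once $d\ge4$.

The event in Theorem 3.1 involves only the $X_i$. For binary labels we may therefore apply the theorem to the Bayes classifier $g^\star=\mathbf 1_{m>1/2}$ in place of $m$. If $g^\star$ is not almost everywhere constant, then the probability that an $M$-tree classifier disagrees with $g^\star$ at $X$ obeys the same lower bound. So does its excess classification error, provided that $|m-1/2|$ is bounded away from zero.

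### 3.2 Sharpness

**Theorem 3.2 (The exponent is attained).** *Under Assumption 3.1, the penalized tree satisfies the following bounds for $n\ge2$.*

*(i) If $m$ is Lipschitz and depends on only $s$ coordinates, $1\le s\le d$, then*
$$
\mathbb E\,R(\hat g)\le C\Bigl(\frac{\log n}{n}\Bigr)^{2/\max(d,\,s+2)} .
$$

*(ii) If $m$ is constant on each side of a hyperplane that meets the interior of $Q$, then $\mathbb E\,R(\hat g)\le C(\log n/n)^{2/d}$.*

*The constant $C$ depends on $d$, on $f$, and on the Lipschitz constant or the hyperplane.*

Thus the exponent of $n$ in Theorem 3.1 cannot be improved in any dimension $d\ge2$. Conversely, the exponent in (i) is optimal among single trees for every $s$. This follows from Theorem 3.1 if $s\le d-2$, and from the minimax rate $n^{-2/(s+2)}$ of Stone (1982) otherwise.

Supervision is needed for a single tree with the usual leaf averages to reach this exponent.

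**Proposition 3.1 (Pivots that ignore the labels).** *Let $X$ be uniform on $Q$. Suppose that one admissible tree is chosen without using the labels, and that $g$ predicts the mean label in each leaf. Then for some coordinate $i$ and binary labels with $m(z)=1/4+z_i/2$, we have $\mathbb E\,R(g)\ge c\,n^{-2/(d+2)}$, where $c>0$ depends only on $d$.*

For a Lipschitz function of one unknown coordinate and $d\ge3$, the best supervised tree therefore achieves, up to logarithms, the ordinary nonparametric rate in dimension $d-2$. It discards two of the $d-1$ irrelevant dimensions, and no pivot rule discards more.

### 3.3 Sketch of the Proof

We write $|A|$ for volume and $\operatorname{area}(F)$ for $(d-1)$-dimensional measure. The main step is to show that the cuts of a tree cannot be concentrated in any set fixed in advance.

**Proposition 3.2 (Area control).** *Under Assumption 3.1, let $B\subset Q$ be a deterministic Borel set with $|B|\ge n^{-4}$. For large $n$, with probability at least $1-C(\log n)^{-4}$, every admissible tree satisfies*
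$$
\sum_v\operatorname{area}(F_v\cap B)\ \le\ C\,n^{1/d}\,|B|^{1/2}\,(\log n)^4 .
$$
*The constant $C$ and the threshold on $n$ depend only on $d$ and $f_{\max}$.*

To see how this is used, take $B=Q$. The total area of the cuts is then at most about $n^{1/d}$, which limits the approximation of linear functions. If instead $B$ is a layer of thickness $w$ around a decision boundary, then the cuts can follow that boundary only if $w$ is at least about $n^{-2/d}$. For a general target, a multiscale argument produces a suitable set $B$.

To prove Proposition 3.2, we charge each cut to the lighter of its two children. A cut is harmless unless it has a large area in $B$ compared with the weight of that child. In that case, we call its pair of pivots *lucky*. We bound the number of lucky cuts in three steps.

1. Within a fixed ellipsoid, lucky pairs are rare (Lemma B.1).
2. In any tree, however unbalanced, all cells of volume at most $W$ fit into $O(1/W)$ ellipsoids of volume $O(W)$ (Lemma B.2).
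3. These ellipsoids come from a deterministic family of polynomial size. A union bound over this family replaces the union bound over trees.

## 4 Conclusion and Future Work

For densities bounded above and away from zero in fixed dimension, we have determined the best error exponent that a forest of $n^{o(1)}$ comparison trees can reach on a bounded nonconstant target. It is $2/d$.

Several questions remain open. We have not optimized the logarithmic factors, and the bounds are asymptotic. We do not know whether the dependence on $M$ is sharp, and our result says nothing about infinite forests. Finally, it would be useful to know whether a greedy pivot rule attains the rates of Theorem 3.2 with few comparisons.

---

# Supplementary Material

Section A proves the results of the paper, using the lemmas of Section B.

Throughout, $L=\log n$ and $n$ is large. Positive constants $c,C$ may change from line to line, and depend only on $d$, $f_{\min}$ and $f_{\max}$ unless stated otherwise. We write $U$ for the unit ball, $a\vee b$ for $\max(a,b)$, and $[z_0,\dots,z_k]$ for the $k$-dimensional volume of the simplex with these vertices.

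Almost surely, the sample points are distinct and none lies on the bisector of two others. Each sample point then follows a single path in a tree. Each child contains one of its parent's pivots, so an admissible tree has at most $n$ leaves.

## A Main Proofs

### A.1 Control of the area of the cuts

Fix the set $B$ of Proposition 3.2.

**Definition 3 (Lucky pair).** Let $E$ be an ellipsoid and $a,b>0$. An ordered pair $(x,y)$ is *$(E,a,b)$-lucky* if $y\in E$, $\|x-y\|\ge n^{-2}$, and there is a compact convex set $F\subset\Delta(x,y)$ containing $(x+y)/2$ such that, with $P=\operatorname{conv}(x,F)$,
$$
P\subset E,\qquad \operatorname{area}(F\cap B)\ge a,\qquad |P\cap B|\le b .
$$

The set of lucky pairs is a projection of a Borel set, and hence universally measurable.

*Proof of Proposition 3.2.* Set
$$
\theta=n^{1/d}|B|^{1/2}L,\qquad \mathcal W=\{1,\tfrac12,\tfrac14,\dots\}\cap[1/n,1].
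$$
Note that $\theta W/2\ge n^{-3}$ for all $W\in\mathcal W$. Let $\mathcal E$ and $C_1$ be the family of ellipsoids and the constant from Lemma B.2.

**Three events.** We first list properties of the sample that do not refer to any tree.

(E1) All distances between sample points are at least $n^{-2}$. This fails with probability at most $Cn^{2-2d}\le Cn^{-2}$.

(E2) No pair of sample points is $(E_0,\theta L,|B|)$-lucky, where $E_0$ is the ball circumscribed about $Q$. By Lemma B.1, this fails with probability at most
$$
Cn^2L^4|B|^d(\theta L)^{-2d}=CL^{4-4d}\le CL^{-4}.
$$

(E3) For all $W\in\mathcal W$ and all $E\in\mathcal E$ with $|E|\le C_1W$, at most $CL$ sample points are the first member of an $(E,\theta W/2,W|B|)$-lucky pair of sample points.

To check (E3), fix $W$, $E$ and $y$. By Lemma B.1, the points $x$ that form such a pair with $y$ have volume at most
$$
CL^4\,\frac{(W|B|)^d\,W^{d-1}}{(\theta W)^{2d}}=\frac{CL^{4-2d}}{n^2W}\le\frac{C}{n^2W}.
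$$
There are at most $n^C$ choices of $(W,E)$. By Lemma B.6 and a union bound, (E3) fails with probability at most $n^{-2}$.

We now assume (E1)–(E3) and fix an arbitrary admissible tree.

**Light children.** Define a measure on $Q$ by $\lambda(A)=|A|+|A\cap B|/|B|$, so that $\lambda(Q)=2$. For an internal node $v$, let $A_v$ be a child of smaller $\lambda$-measure. Let $x_v$ be the pivot in $A_v$, and let $y_v$ be the other pivot. Put
$$
\lambda_v=\lambda(A_v)\le1,\qquad a_v=\operatorname{area}(F_v\cap B).
$$
The number $\lambda_v$ is at most the measure of the child with fewer leaves below it, with ties broken arbitrarily. A path from the root enters such a child at most $\log_2n$ times. Hence $\sum_v\lambda_v\le2\log_2n$.

Call $v$ *rich* if $a_v>\theta(\lambda_v\vee n^{-1})$. The nodes that are not rich contribute at most $\theta(2\log_2n+1)$ to $\sum_va_v$.

**Rich nodes.** The *class* of a rich node is the smallest $W\in\mathcal W$ with $W\ge\min(1,a_v/\theta)$. A node of class $W$ satisfies $\lambda_v\le W$ and $a_v\ge\theta W/2$. Moreover, $a_v\le\theta W$ if $W<1$. If $W=1$, then (E1) and (E2) give $a_v\le\theta L$.

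Fix $W$. For each node $v$ of class $W$ we have $|A_v|\le W$. Lemma B.2 gives at most $C/W$ ellipsoids such that, for each such $v$, one of them contains $2A_v-A_v$. Call it $E$. Since $A_v$ contains $x_v$ and $(x_v+y_v)/2$, the ellipsoid $E$ contains both $A_v$ and $y_v$. The pyramid $P_v=\operatorname{conv}(x_v,F_v)$ lies in $A_v$, so $|P_v\cap B|\le W|B|$. Therefore $(x_v,y_v)$ is $(E,\theta W/2,W|B|)$-lucky. By (E3), the pivots $x_v$ of class $W$ take at most $CL/W$ distinct values.

Nodes with the same pivot $x_v$ lie on the path of that point, and $\lambda_v$ is at least halved from each of them to the next. For rich nodes, $\lambda_v\ge|P_v|\ge n^{-5}/(2d)$. Thus each value occurs at most $CL$ times, and there are at most $CL^2/W$ nodes of class $W$.

**Conclusion.** Each of the at most $CL$ classes $W<1$ contributes at most $C\theta L^2$. The class $W=1$ contributes at most $C\theta L^3$. Altogether, $\sum_va_v\le C\theta L^3$. $\square$

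### A.2 From area to error

*Proof of Theorem 3.1.* Set
$$
\varepsilon=\frac{c_1}{M^2n^{2/d}L^9},
$$
where $c_1>0$ will be chosen at the end. Since $M\le n$, we have $\varepsilon\ge c_1n^{-3}L^{-9}$.

**Blocks.** A *block* of level $k\ge1$ is an interval $(jt,(j+2)t)\subset(0,1)$, with $j$ an integer and $t=2^{-k}$. For $u\in[0,1]^{d-1}$, the *range* of a block on the line $u$ is the closed interval between the means of $m(\cdot,u)$ on the two halves of the block. The block is *steep* if its range is longer than $\varepsilon/t$. Ranges have length at most $1$, so steep blocks have $t>\varepsilon$. They therefore occur on at most $6L$ levels.

A function that is almost everywhere constant on almost every line in each coordinate direction is almost everywhere constant. After permuting coordinates, we may thus assume that $m(\cdot,u)$ is not almost everywhere constant, for all $u$ in a set of positive measure. On each such line, some block has a range of positive length, by Lebesgue's differentiation theorem. There are countably many blocks. Hence there are a block $I_0$, a number $\gamma>0$ and a set $V$ of lines of positive measure, all depending only on $m$, such that the range of $I_0$ has length at least $\gamma$ for $u\in V$. For large $n$, the block $I_0$ is steep on these lines.

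**Many blocks are steep.** A block contains three blocks of the next level. Their ranges cover its range, since their union is the interval spanned by the means on the four quarters.

Fix $u\in V$ and a value $\xi$ in the range of $I_0$. Among the steep blocks whose range contains $\xi$, take one of maximal level $k$. Then $\xi$ lies in the range of one of its three sub-blocks. By maximality, this sub-block is not steep, so its range has length at most $2\varepsilon2^k$. If $N_k(u)$ is the number of steep blocks of level $k$, we obtain
$$
\gamma\le\sum_k6\,\varepsilon\,2^kN_k(u)\qquad\text{for all }u\in V .
$$
Integrating over $V$, we find a level $k$ such that, with $t=2^{-k}$,
$$
\int_VN_k(u)\,du\ge2\nu,\qquad\text{where}\quad\nu=\frac{c_0\,t}{\varepsilon L},\quad c_0=\frac{\gamma\operatorname{area}(V)}{72}.
$$

**Construction of $B$.** We measure pairs (line, block) by the product of Lebesgue measure and counting measure. Keep the steep blocks of level $k$ with $j$ even, or those with $j$ odd, whichever have larger measure. These blocks are disjoint. Then discard lines until the remaining pairs have measure exactly $\nu$. Let $B\subset Q$ be the union of the corresponding segments. This set is deterministic, and for large $n$,
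$$
|B|=2t\nu\ge2c_0\varepsilon/L\ge n^{-4}.
$$

**Conclusion.** On the event of Proposition 3.2, the cuts of any $M$ admissible trees have total area in $B$ at most
$$
CMn^{1/d}L^4(2t\nu)^{1/2}=C\nu\,(2c_1/c_0)^{1/2}\le\nu/2,
$$
if $c_1$ is small enough. Projection along the first coordinate does not increase area. Hence the selected segments that meet a cut have measure at most $\nu/2$.

On each of the other segments, an $M$-tree predictor $g$ is constant. The means of $m$ on the two halves differ by more than $\varepsilon/t$, so the integral of $(g-m)^2$ over the segment is at least $\varepsilon^2/(2t)$. Therefore
$$
R(g)\ge f_{\min}\cdot\frac\nu2\cdot\frac{\varepsilon^2}{2t}=\frac{f_{\min}\,c_0\,\varepsilon}{4L}. \qquad\square
$$

### A.3 The penalized tree

*Proof of Theorem 3.2.* In this proof, constants may also depend on the Lipschitz constant or the hyperplane. Since $R(\hat g)\le1$, it suffices to treat large $n$, and we may discard events of probability $O(1/n)$.

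**Oracle inequality.** This step combines two standard ideas, sample compression (Littlestone and Warmuth, 1986) and complexity penalization (Barron, 1991). Encode a candidate with $k$ leaves by its shape, the indices of its pivots and its leaf values. There are at most $4^kn^{2k}(n+1)^k\le n^{6k}$ codes. Each code, admissible or not, defines a function $g$ by routing a query to the nearer pivot at every node.

Fix a code and condition on the at most $2k$ observations that it uses as pivots. For the other indices, the variables
$$
Z_i=(Y_i-g(X_i))^2-(Y_i-m(X_i))^2
$$
are independent, with $|Z_i|\le1$, mean $R(g)$ and second moment at most $4R(g)$. By Bernstein's inequality, their centered sum is at most $nR(g)/2+6u$ in absolute value, with probability at least $1-2e^{-u}$. The pivots add at most $4k$. Taking $u=8kL$ and a union bound, we obtain with probability at least $1-4n^{-2}$ that all codes satisfy
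$$
\Bigl|\frac1n\sum_{i=1}^nZ_i-R(g)\Bigr|\le\frac{R(g)}2+\frac{60kL}{n}.
$$
By the definition of $\hat g$, every candidate $g$ with $k$ leaves then satisfies
$$
R(\hat g)\le3R(g)+\frac{240\,kL}{n}.\tag{1}
$$
It remains to exhibit good candidates.

**Functions of $s$ coordinates.** Assume that these are the first $s$ coordinates. Let $D=\max(d,s+2)$ and $w=1/\lfloor(n/L)^{1/D}/C_2\rfloor$, where $C_2$ is a large constant. Then $nw^d\ge C_2^dL$.

Consider first an ideal axis-aligned tree. For $i=1,\dots,s$ in turn, it splits each current box successively at $z_i=w,2w,\dots,1-w$. It has $w^{-s}\le n$ leaves. We imitate each of its cuts by a bisector.

Fix an ideal cut $z_i=a$, and let $b_1,\dots,b_{i-1}$ be the first coordinates of the center of its box. Set $\eta=1/(100d)$. Pack $[0,1]^{d-i}$ with $J\ge cw^{-2(d-i)}$ disjoint cubes $G$ of side $\eta w^2$. If $i=d$, take $J=1$ and omit $G$. For each $G$, define two sets
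$$
A_G^\pm=\Bigl\{z:\ |z_l-b_l|\le\tfrac{\eta w}2\text{ for }l<i,\quad\bigl|z_i-(a\pm\tfrac w2)\bigr|\le\tfrac{\eta w}2,\quad(z_{i+1},\dots,z_d)\in G\Bigr\}.
$$
Each has probability at least $cw^{2d-i}$. By Lemma B.7, there is a cube $G$ with sample points $x\in A_G^-$ and $y\in A_G^+$, except with probability
$$
2\exp\bigl(-c\min(nw^i,\,n^2w^{2d})\bigr)\le n^{-2}.
$$
With probability at least $1-1/n$, such a pair exists for every ideal cut.

Let $q=(x+y)/2$. If $z\in Q$ and $|z_l-b_l|\le w$ for all $l<i$, then
$$
\bigl|\langle z-q,y-x\rangle-(z_i-q_i)(y_i-x_i)\bigr|\le2d\eta w^2=w^2/50 .
$$
We also have $y_i-x_i\ge w/2$ and $|q_i-a|\le\eta w/2$. Hence the bisector and the ideal cut send such a point $z$ to the same side whenever $|z_i-a|\ge w/10$.

Two statements now follow by induction along the tree. Every point of an actual cell satisfies the inequalities of the preceding ideal cuts up to $w/10$. Conversely, every point of $Q$ that satisfies them with slack $w/10$ lies in the actual cell. The first statement makes the previous paragraph applicable to the whole cell. The second shows that $x$ and $y$ belong to the cell that they split, so the tree is admissible.

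Each leaf has width at most $1.2w$ in each of the first $s$ coordinates. Suitable leaf values thus give $R(g)\le Cw^2$. Since $w^{-s}L/n\le w^{D-s}\le w^2$, claim (i) follows from (1).

**Half-spaces.** Let $H_0$ be the hyperplane, and write $x^*$ for the reflection of $x$ in $H_0$. Fix a cube at positive distance from $H_0$ that lies in $Q$ together with its reflection. Pack it with $J\ge cw^{-d}$ disjoint cubes of side $w=(L/n)^{2/d}$, and pair each with its reflection. By Lemma B.7, with probability at least $1-2e^{-cL^2}$, there are sample points $x,y$ with $\|x-x^*\|\ge c$ and $\|y-x^*\|\le\sqrt d\,w$.

On $Q$, the function $\|z-x\|^2-\|z-y\|^2$ differs by at most $Cw$ from $\|z-x\|^2-\|z-x^*\|^2$. The latter is $2\|x-x^*\|$ times the signed distance to $H_0$. So the tree with the single cut $\Delta(x,y)$ misplaces only points within distance $Cw$ of $H_0$. This gives a candidate with two leaves and $R(g)\le Cw$. Since $L/n\le w$, claim (ii) follows from (1). $\square$

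### A.4 Pivots that ignore the labels

*Proof of Proposition 3.1.* We use a bias-variance argument similar to that of Tan et al. (2022). Condition on the sample points and the tree, whose joint law does not depend on $i$. A leaf $A$ with $N_A$ sample points contributes at least
$$
|A|\Bigl(\frac{\operatorname{Var}(z_i\mid z\in A)}4+\frac3{16N_A}\Bigr)
$$
to the expected risk, where $z$ is uniform. Balls minimize the second moment among sets of given volume, so $\sum_i\operatorname{Var}(z_i\mid z\in A)\ge c|A|^{2/d}$.

The leaves with $N_A\le2n|A|$ have total volume at least $1/2$. Averaged over $i$, each of them contributes at least
$$
c|A|\Bigl(|A|^{2/d}+\frac1{n|A|}\Bigr)\ge c|A|\,n^{-2/(d+2)} .
$$
Summing over these leaves and taking expectations proves the claim. $\square$

## B Auxiliary Results

All ellipsoids below lie in $[-\rho,\rho]^d$, where $\rho\ge d$ is a constant fixed in Lemma B.2.

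### B.1 Lucky pairs

We write $dH=du\,dh$ for the motion-invariant measure on hyperplanes $H=\{z:\langle z,u\rangle=h\}$, with $\|u\|=1$ and $h>0$. The affine Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.7) states that, for measurable $\varphi\ge0$ and a constant $c_d>0$,
$$
\int_{(\mathbb R^d)^d}\varphi\;dz=c_d\int dH\int_{H^d}\varphi(z_1,\dots,z_d)\,[z_1,\dots,z_d]\;dz .\tag{2}
$$
Drury (1984) used this identity to estimate Radon transforms. We follow that idea, and apply it to the part of $B$ that is visible from a point near the pivot.

**Lemma B.1 (Lucky pairs are rare).** *Let $a\ge n^{-3}$ and $b>0$. For every ellipsoid $E\subset[-\rho,\rho]^d$ and every $y\in E$,*
$$
\bigl|\{x:(x,y)\text{ is }(E,a,b)\text{-lucky}\}\bigr|\le CL^4\,\frac{b^d\,|E|^{d-1}}{a^{2d}} .
$$

*Proof.* The distance $\|x-y\|$ lies in one of $CL$ intervals $[r,2r)$ with $r\ge n^{-2}$. We fix $r$ and prove the bound for the corresponding points $x$, with $L^3$ in place of $L^4$.

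**Preliminary definitions.** For $o,z\in\mathbb R^d$, set
$$
\alpha(o,z)=d\int_0^1\mathbf 1_B\bigl(o+t(z-o)\bigr)\,t^{d-1}\,dt .
$$
The part of $B$ *visible* from $o$ is
$$
B_o=\{z\in B:\alpha(o,z)\le\alpha_0\},\qquad\text{where}\quad\alpha_0=\frac{8db}{ra}.
$$
With $\tau=n^{-3d-1}$ and $\delta=r\tau/(4d)$, define
$$
\Psi(o,z_1,\dots,z_d)=\frac1{\bigl([o,z_1,z_2,\dots,z_d]\vee\delta\bigr)\,\bigl([o,y,z_2,\dots,z_d]\vee\delta\bigr)}
$$
and
$$
\Phi(H)=\int_Edo\int_{(H\cap E\cap B_o)^d}\Psi\cdot[z_1,\dots,z_d]\;dz .
$$
We show that $\Phi$ is large at the bisector of a lucky pair, and that its integral is small.

**Lower bound for $\Phi(H)$.** Let $(x,y)$ be lucky, with $F$ and $P$ as in Definition 3, and let $H=\Delta(x,y)$. The top of the pyramid, $O=(x+P)/2$, has volume $2^{-d}|P|$. For $o\in O$, the distance $h$ from $o$ to $H$ lies in $[r/4,r]$, and $\operatorname{conv}(o,F)\subset P$. Therefore
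$$
\frac hd\int_F\alpha(o,z)\,dz=|\operatorname{conv}(o,F)\cap B|\le b .
$$
By Markov's inequality, $\alpha(o,\cdot)$ exceeds $\alpha_0$ on a part of $F$ of area at most $a/2$. Hence $\operatorname{area}(F\cap B_o)\ge a/2$. By Lemma B.4, the tuples in $(F\cap B_o)^d$ with $[z_1,\dots,z_d]\ge\tau$ have measure at least $(a/2)^d-C\tau\ge ca^d$.

For such a tuple,
$$
\delta\le\frac hd\,[z_1,\dots,z_d]=[o,z_1,\dots,z_d]\le|P| .
$$
Since $F$ contains $(x+y)/2$, the set $\operatorname{conv}(x,y,F)$ is the union of $P$ and its reflection in $H$. Thus $[o,y,z_2,\dots,z_d]\le2|P|$. Together these bounds give
$$
\Psi\cdot[z_1,\dots,z_d]\ge\frac d{2r|P|}.
$$
Integrating over these tuples and over $o\in O$, we obtain
$$
\Phi(H)\ge c\,a^d/r.\tag{3}
$$

**Upper bound for $\int\Phi$.** Fix $o\in E$. The function $\Psi\prod_i\mathbf 1_E(z_i)$ does not increase when any one $z_i$ moves outward along a ray from $o$. We apply (2), then Lemma B.3 in each of the $d$ variables, and finally Lemma B.5:
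$$
\int\Phi\,dH\le C\int_Edo\int_{(E\cap B_o)^d}\Psi\,dz\le C\alpha_0^d\int_{E^{d+1}}\Psi\le C\alpha_0^d\,|E|^{d-1}L^3.\tag{4}
$$

**Conclusion.** In polar coordinates $x=y+2hu$, the map $x\mapsto\Delta(x,y)$ satisfies $dx=2^dh^{d-1}\,dH\le Cr^{d-1}\,dH$. By (3) and (4), the lucky points $x$ at scale $r$ have volume at most
$$
Cr^{d-1}\cdot\frac r{a^d}\cdot\Bigl(\frac b{ra}\Bigr)^d|E|^{d-1}L^3=CL^3\,\frac{b^d|E|^{d-1}}{a^{2d}} .\qquad\square
$$

### B.2 Small cells

The next lemma adapts the economic cap covering argument of Ewald et al. (1970) and Bárány and Larman (1988), which uses the regions introduced by Macbeath (1952). That argument covers the caps of one convex body. Here we cover all small cells of a tree at once.

**Lemma B.2 (Small cells fit into few ellipsoids).** *There are constants $\rho,C_1,C$ and a deterministic family $\mathcal E$ of at most $n^C$ ellipsoids in $[-\rho,\rho]^d$ with the following property. For every admissible tree and every $W\in[1/n,1]$, one can select at most $9^d/W$ members of $\mathcal E$, each of volume at most $C_1W$, such that for every cell $A$ with $|A|\le W$, one of them contains $2A-A=\{2p-q:p,q\in A\}$.*

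*Proof.* **A region for each cell.** Let $A$ be a cell with $|A|\le W$ and centroid $z$. Write $A=\{\psi_1\ge0,\dots,\psi_k\ge0\}$, where the $\psi_i$ are affine functions with unit gradient. We list first the $2d$ faces of $Q$ in a fixed order, and then the cuts on the path from the root to $A$. Define
$$
S_i=\{h:|\langle\nabla\psi_i,h\rangle|\le\psi_i(z)\},\qquad G_0=[-1,1]^d,\qquad G_i=G_{i-1}\cap S_i .
$$
Then $G_k=(A-z)\cap(z-A)$, so $|G_k|\le W<|G_0|$. Let $j$ be the first index with $|G_j|\le W$. By continuity, there is $t\ge1$ such that the symmetric convex body
$$
\Omega=G_{j-1}\cap tS_j
$$
has volume exactly $W$. The classical centroid inclusion $A-z\subset d(z-A)$ gives
$$
A\subset z+dG_k\subset z+d\,\Omega.\tag{5}
$$

**Overlapping regions are comparable.** Let $A'$ be another such cell, and mark the associated objects with primes. Suppose that $z+\Omega/3$ and $z'+\Omega'/3$ share a point $p$. We claim that, with $\kappa=d2^d$,
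$$
\Omega'\subset\kappa\,\Omega\qquad\text{and}\qquad\Omega\subset\kappa\,\Omega'.\tag{6}
$$

By symmetry, assume that $j\le j'$. For $i<j$ we have $\psi_i(p)/\psi_i(z)\in[2/3,4/3]$, and the analogous statement holds for $\psi_i'$ when $i<j'$. In particular, all these functions are positive at $p$. By induction along the two paths, $\psi_i=\psi_i'$ for $i<j$, and then $\psi_j'=\pm\psi_j$. For $i<j$ we get $\psi_i(z')\le\frac32\psi_i(p)\le2\psi_i(z)$. Hence $G'_{j-1}\subset2G_{j-1}$.

If $j<j'$, then
$$
\psi_j'(z')\le\tfrac32|\psi_j(p)|\le\tfrac32\bigl(1+\tfrac t3\bigr)\psi_j(z)\le2t\,\psi_j(z),
$$
so $\Omega'\subset G_j'\subset2\Omega$. If $j=j'$, the slabs $tS_j$ and $t'S_j'$ are parallel. After exchanging the two cells if necessary, $t'S_j'\subset tS_j$, and again $\Omega'\subset2\Omega$.

For the reverse inclusion, fix a direction. Let $\omega$ and $\omega'$ be the widths of $2\Omega$ and $\Omega'$ in this direction, and let $\sigma$ be the largest area of an orthogonal section of $2\Omega$. Then $W=|\Omega'|\le\omega'\sigma$, while convexity gives $2^dW=|2\Omega|\ge\omega\sigma/d$. So $\omega\le\kappa\omega'$ in every direction. Both bodies are symmetric, so (6) follows.

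**Covering.** Choose a maximal collection of cells whose sets $z+\Omega/3$ are disjoint. These sets lie in $[-1,2]^d$ and have volume $3^{-d}W$, so there are at most $9^d/W$ of them. For any cell $A'$ with $|A'|\le W$, the set $z'+\Omega'/3$ meets a chosen set $z+\Omega/3$. By (5) and (6), $A'\subset z+(d+1)\kappa\,\Omega$. Thus
$$
2A'-A'\subset z+3(d+1)\kappa\,\Omega .
$$

**Discretization.** By John's theorem, the last body lies in an ellipsoid $z+\Lambda U$ with semi-axes at most $C$ and volume between $W$ and $CW$. Since $W\ge1/n$, all semi-axes are at least $c/n$. Round the entries of $z$ and $\Lambda$ to multiples of $n^{-2}$, obtaining $\tilde z$ and $\tilde\Lambda$. Then $\Lambda^{-1}\tilde\Lambda=I+O(1/n)$ and $\Lambda^{-1}(\tilde z-z)=O(1/n)$. For large $n$, the ellipsoid $\tilde z+2\tilde\Lambda U$ therefore contains $z+\Lambda U$, has volume at most $C_1W$, and lies in a fixed cube $[-\rho,\rho]^d$. We let $\mathcal E$ consist of all ellipsoids in this cube whose center and matrix have entries in $n^{-2}\mathbb Z$. $\square$

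### B.3 Technical results

The first three lemmas are used in the proof of Lemma B.1, and we keep its notation.

**Lemma B.3 (Visible sets are thin).** *If $\psi\ge0$ is measurable and nonincreasing along every ray from $o$, then $\int_{B_o}\psi\le\alpha_0\int_{\mathbb R^d}\psi$.*

*Proof.* Fix a unit vector $u$. If $o+hu\in B_o$, then by definition
$$
\int_0^h\mathbf 1_B(o+tu)\,t^{d-1}dt\le\alpha_0h^d/d .
$$
Given $h_1>0$, let $h$ approach the supremum of such values in $(0,h_1]$. This yields
$$
\int_0^{h_1}\mathbf 1_{B_o}(o+tu)\,t^{d-1}dt\le\alpha_0\int_0^{h_1}t^{d-1}dt,
$$
which also holds trivially if there is no such value. By polar coordinates, $|B_o\cap D|\le\alpha_0|D|$ for every measurable set $D$ that is star-shaped about $o$. Apply this to the superlevel sets of $\psi$ and integrate over the level. $\square$

**Lemma B.4 (Flat simplices are rare).** *Let $k\ge1$. In a ball of $\mathbb R^k$ of bounded radius, the tuples with $[z_0,\dots,z_k]\le\tau$ have measure at most $C\tau$, for every $\tau>0$.*

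*Proof.* We have $k!\,[z_0,\dots,z_k]=h_1\cdots h_k$, where $h_j$ is the distance from $z_j$ to the affine hull of $z_0,\dots,z_{j-1}$. Given the other points, the possible $z_k$ have measure at most $C\tau/(h_1\cdots h_{k-1})$. For $j<k$, the affine hull has codimension at least $2$, so the integral of $1/h_j$ over $z_j$ is uniformly bounded. Integrate over $z_{k-1},\dots,z_0$ in this order. $\square$

**Lemma B.5 (Integral of $\Psi$).** *We have $\int_{E^{d+1}}\Psi\le C|E|^{d-1}L^3$.*

*Proof.* Map $E$ affinely onto $U$. This produces the factor $(|E|/|U|)^{d-1}$ and replaces $\delta$ by $\delta|U|/|E|\ge n^{-C}$. Decreasing $\delta$ only increases $\Psi$. We may thus assume that $E=U$, $y\in U$ and $n^{-C}\le\delta\le1/2$.

Let $H$ be the hyperplane through $o,z_2,\dots,z_d$, and let $\sigma=[o,z_2,\dots,z_d]$. Since $\sigma$ and all distances are bounded,
$$
\Psi\le\frac{C}{\sigma\,\bigl(\operatorname{dist}(z_1,H)\vee\delta\bigr)}\cdot\frac1{(\sigma\vee\delta)\,\bigl(\operatorname{dist}(y,H)\vee\delta\bigr)} .
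$$
The integral of the first factor over $z_1$ is at most $CL/\sigma$. Applying (2) to the remaining $d$ points cancels $1/\sigma$ and leaves
$$
CL\int_{H\cap U\neq\emptyset}\frac{dH}{\operatorname{dist}(y,H)\vee\delta}\int_{(H\cap U)^d}\frac{do\,dz_2\cdots dz_d}{\sigma\vee\delta}.
$$
The inner integral is at most $CL$, by Lemma B.4 and a dyadic decomposition of $\sigma$. The outer integral contributes another factor $CL$, as one sees by placing the origin at $y$. $\square$

The last two lemmas concern the sample.

**Lemma B.6 (Few points have a partner).** *Fix constants $C_3,q\ge1$, and let $W\ge1/n$ and $|E|\le C_3W$. For $y\in E$, let $Z(y)$ be a set with $|Z(y)|\le C_3/(n^2W)$, such that the relation $x\in Z(y)$ is measurable. With probability at least $1-n^{-q}$, at most $CL$ indices $i$ satisfy $X_i\in Z(X_j)$ for some $j\ne i$ with $X_j\in E$. Here $C$ also depends on $C_3$ and $q$.*

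*Proof.* We use the Chernoff bound in the following form: a binomial variable with mean $\mu$ exceeds $u\ge6\mu$ with probability at most $2^{-u}$. Since $nW\ge1$, the set $E$ contains at most $N=CnWL$ sample points, except with probability $n^{-q}/3$.

Let $\xi_i$ be the indicator of the event that at most $N$ of $X_1,\dots,X_{i-1}$ lie in $E$, and that $X_i\in Z(X_j)$ for one of those. Given the past, $\xi_i=1$ has probability at most $f_{\max}NC_3/(n^2W)\le CL/n$. So $\sum_i\xi_i$ is stochastically dominated by a binomial variable with mean $CL$. After increasing $C$, it is at most $CL$ except with probability $n^{-q}/3$. This handles partners with $j<i$. Reversing the order of the sample handles $j>i$. $\square$

**Lemma B.7 (Some pair of sets is occupied).** *Let $A_1^\pm,\dots,A_J^\pm$ be disjoint sets, each of probability at least $p$. The probability that there is no $j$ for which both $A_j^-$ and $A_j^+$ contain a sample point is at most $2\exp\bigl(-cJ\min(np,n^2p^2)\bigr)$.*

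*Proof.* Replace the sample size by a Poisson variable with mean $n/2$. This variable is at most $n$ with probability at least $1/2$, and failure becomes more likely as the sample shrinks. So the original failure probability is at most twice the new one.

The $2J$ counts are now independent. Each index $j$ succeeds with probability at least $\beta=(1-e^{-np/2})^2$. If $np\le4$, then $1-\beta\le e^{-cn^2p^2}$. If $np>4$, then $1-\beta\le2e^{-np/2}\le e^{-np/4}$. Raising these bounds to the power $J$ concludes the proof. $\square$
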